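# How Hard Is One Deleted Unit? Orthogonal Memory and Uncomputable Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

The worst-case output of a rational orthogonal recurrence, over all input lengths, can be computed to any precision. We ask whether this survives the smallest circuit intervention: clamping one unit to zero. It does not. With exact arithmetic and unrestricted token input, the all-time risks of one-unit deletions are precisely the nonnegative left-computably enumerable reals. A fixed width and a fixed vocabulary suffice, and the risk cannot be approximated within a fixed, small additive error. When a finite protocol restricts the input, the gap can be made large. We give one eight-unit network, with thirteen Householder reflections, whose risk takes every left-computably enumerable value in $[0,1]$ as the protocol varies. No algorithm distinguishes protocols of risk $0.01$ from protocols of risk $0.99$, although the original network never leaves its initial state. Consequently, convergent certificates for finite retained memory cannot be extended to all bounded memories, even nonexpansive ones. For homogeneous delta-rule recurrences with step sizes below two, the risk of every zero-ablation mask remains computable.

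## 1 Introduction

A circuit that holds information indefinitely cannot be verified by waiting for its state to decay. Anonymous (2026) handles such circuits by moving the retained memory into a finite transducer and asking only the remaining error to contract. The resulting upper and lower bounds converge to the all-time risk. For memory that is merely bounded, that work gives a sound upper bound and shows that coarse summaries can leave an error floor.

Orthogonal memory is the natural next case. It is used to preserve information over long sequences (Arjovsky et al., 2016), and it never amplifies a perturbation. Its reachable set may be infinite, but the closure of that set has a computable algebraic description (Blondel et al., 2005; Derksen et al., 2005). One might therefore expect a compact group to replace the finite transducer. A circuit, however, also applies a mask. We ask: *can the all-time effect of deleting one unit from an orthogonal recurrence be computed?*

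We answer with three results. **First**, one explicit eight-unit circuit has an undecidable risk gap as its input protocol varies. It realizes every left-computably enumerable risk in $[0,1]$ (Theorem 4). **Second**, at a larger fixed width and with a much smaller gap, the protocol can be removed without deleting a second unit. This determines exactly which numbers are risks of one-unit deletions under unrestricted input (Theorem 5). **Third**, some error floors survive every sound algorithm (Corollary 6). By contrast, the risk is computable when the reflections are replaced by delta-rule steps of size below two (Proposition 7).

## 2 What is being computed?

We use the model and persistent circuit of Anonymous (2026), with zero ablation, one initial state, and no additive input:

$$
x_{t+1}=A_{i_t}x_t,\qquad z_{t+1}=PA_{i_t}z_t,\qquad z_0=Px_0. \tag{1}
$$

The tokens $i_t$ come from a finite vocabulary, and $P$ zeroes the deleted coordinates. The readout $C$ is a row vector. All data are rational, execution is exact, and norms are Euclidean. The recurrence is *orthogonal* if every $A_i$ is.

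A protocol is a finite directed graph whose edges are labelled by tokens. Legal words label finite paths from its start vertex. Input is *unrestricted* if every word is legal. Words are executed from left to right. The risks and the validity horizon are

$$
\mathcal R_H=\max_{\text{legal words of length }t\le H}|Cx_t-Cz_t|,\qquad
\mathcal R_\infty=\sup_H\mathcal R_H,\qquad
H_\varepsilon=\sup\{H:\mathcal R_H\le\varepsilon\}. \tag{2}
$$

A real number is *left-computably enumerable* (left-c.e.) if it is the limit of a computable nondecreasing sequence of rationals. We call a program for that sequence an *enumeration*. Some left-c.e. numbers, such as halting probabilities, are not computable (Chaitin, 1975). For an orthogonal recurrence the computable rationals $\mathcal R_H$ are bounded, so $\mathcal R_\infty$ is nonnegative and left-c.e. We show that there is no other restriction.

**Relation to automata.** An orthogonal recurrence is a real measure-once quantum automaton. A projection after each token gives the surviving amplitude of a measure-many automaton (Kondacs & Watrous, 1997). Exact threshold problems for the latter are undecidable (Jeandel, 2002). That alone does not obstruct convergent certificates, which may leave a boundary equality unresolved. Undecidability with a gap is known for stochastic matrices (Condon & Lipton, 1989; Madani et al., 2003). Those matrices can merge two states, an operation of Euclidean norm $\sqrt2$ that is unavailable here. Table 1 summarizes the comparison.

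Table 1: The closest results on suprema over all words.

| Work | Setting | Conclusion |
|---|---|---|
| Blondel et al. (2005); Bertoni et al. (2013) | Rational orthogonal matrices, no deletion; the latter allows a protocol | Strict thresholds are decidable. |
| Anonymous (2026) | Finite retained memory, contracting error | Two-sided bounds converge. |
| Jeandel (2002) | Measure-many quantum automata | Exact thresholds are undecidable. |
| Condon & Lipton (1989); Madani et al. (2003) | Stochastic matrices | The supremum is inapproximable. |
| Theorem 5 | Rational orthogonal matrices, one deleted unit, fixed width, no protocol | The risk is inapproximable, and its possible values are characterized. |

## 3 Recycle scratch energy; charge for mistakes

Write the activations of eight units as

$$
(s+p,\ s-p,\ g+r,\ g-r,\ o+a,\ o-a,\ b+h,\ b-h). \tag{3}
$$

We call the eight letters *registers*, and their squares *energies*. The register $r$ is a reservoir, $o$ is the output, $a,b,h$ are workspace, and $g$ carries values between them. The change of basis (3) is rational and is a scalar multiple of an orthogonal matrix. A rational reflection of the registers is therefore a rational reflection of the units.

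Let $c=4/5$ and $\sigma=3/5$. The thirteen tokens are the following Householder reflections, each fixing the registers not mentioned.

- For $j\in\{r,o,a,b,h\}$, the token $F_j$ maps $(j,g)$ to $(cj+\sigma g,\ \sigma j-cg)$.
- For $j\in\{p,r,o,a,b,h\}$, the token $S_j$ exchanges $j$ and $g$.
- For $j\in\{p,g\}$, the token $N_j$ negates $j$.

The initial state has $s=2$ and all other registers zero. The readout is $o$. Every token fixes $x_0$, so the original model outputs zero forever. The circuit deletes the first unit, which gives the mask

$$
P:(s,p)\longmapsto\left(\tfrac{s-p}{2},\ \tfrac{p-s}{2}\right). \tag{4}
$$

**Erasing and pouring.** Call a state *clean* if $s=p=0$. On a clean state the word $\mathrm{ERASE}=S_pN_p$ sets $g$ to zero and changes nothing else. Define

$$
\mathrm{POUR}_j=\{F_j,S_j\}^*\ \mathrm{ERASE}.
$$

Whichever word is chosen, a pour leaves energy at most $j^2+g^2$ in register $j$. Suitable words approach the *ideal pour* $(j,g)\mapsto(\sqrt{j^2+g^2},0)$. Thus the choice of input can merge energies, although no fixed linear contraction does so.

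**Programs.** A *program* is a finite graph with an entry and an exit. Its edges carry instructions on two variables $\alpha,\beta$: double, halve, add one, subtract one, or test. A test resets its variable to zero, and it *passes* if the variable was already zero. A failed test does not stop the run. Put $\tau=\sigma^2/c=9/20$. A clean state *encodes* $(\alpha,\beta)$ if $g=0$ and $(a,b)=\tau h(\alpha,\beta)$.

**Lemma 1 (Exact instructions).** *Each instruction is implemented by a finite sequence of tokens and pours into $r$. For every choice of words in the pours, it takes a state encoding $(\alpha,\beta)$ to a state encoding the updated pair. It never changes $o$, multiplies $h$ by a fixed constant in $(0,1]$, and does not increase $E=r^2+a^2+b^2+h^2$. A test of the value $v$ lowers $E$ by $\tau^2v^2h^2$. With ideal pours there is no other loss.*

For a string $w=d_1\cdots d_n$ over $\{1,3\}$, let $\langle w\rangle=\sum_i d_i4^{-i}$. This is the stack code of Siegelmann & Sontag (1995).

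**Lemma 2 (A program with large mistakes).** *For positive integer powers of two $K$ and $M$, there is a program $\Pi$ with the following property. From an index of a computably enumerable set $Y$ of dyadic rationals in $[0,1)$, one can compute a string $w$ such that:*

1. *Every complete run from $(\langle w\rangle,0)$ ends with $\alpha=0$ and $0\le\beta<K$.*
2. *In each such run, either all tests pass and the final $\beta$ lies in $KY$, or some tested value has magnitude at least $M$.*
3. *Every element of $KY$ is the final $\beta$ of a run whose tests all pass.*

A *round* starts and ends in a clean state in which only $r$ and $o$ may be nonzero. Table 2 defines it.

Table 2: One round. Rounds may be repeated arbitrarily often.

| Step | Action |
|---|---|
| 1 | Move the reservoir into $h$ by $S_rS_h$. |
| 2 | Load $\alpha=\langle w\rangle$ by additions and halvings. |
| 3 | Execute a complete run of $\Pi$. |
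| 4 | Deposit $b$ into the output by $S_b\,\mathrm{POUR}_o$. |
| 5 | Discard $h$ by $S_h\,\mathrm{ERASE}$. |

**Proposition 3 (Exact transfer rate).** *For each rational $\eta\in(0,1/2)$ there are $K,M$ with the following property. From an enumeration of a left-c.e. $\rho\in[\eta,1-\eta]$ one can compute $w$ such that repeated rounds, started from $r=\pm1$ and $o=0$, satisfy $|o|\le\rho$ at all times. The supremum of $o$ at the ends of rounds is $\rho$.*

**Theorem 4 (One circuit, every risk).** *For the eight-unit circuit above, a number $\rho\in[0,1]$ is the all-time risk under some protocol if and only if it is left-c.e. For each rational $\eta\in(0,1/2)$, one can compute from a Turing machine a protocol whose risk is $1-\eta$ if the machine halts and $\eta$ otherwise.*

**Why it works.** A long computation leaves exponentially little energy in the workspace. The rest can be returned to the reservoir, so length need not cost anything. A correct run deposits a prescribed fraction of the energy it consumes. An incorrect run loses much more at a failed test than it can deposit. Repetition converts the reservoir at the best available rate, and the program is chosen so that this rate is $\rho^2$.

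## 4 Removing the protocol

A graph can be enforced by giving each vertex its own copy of the state and deleting the copies reached illegally. That uses many deleted units. With only one, each step removes a single scalar. The same scalar must serve to erase data, to check the token, and to separate the circuit from the model.

**Theorem 5 (One deleted unit, unrestricted input).** *There are a width, a finite vocabulary, a rational initial state, a rational readout of norm one, a mask deleting one unit, and rationals $0<\rho_-<\rho_+<1$ with the following property. From an enumeration of any left-c.e. $\xi\in[\rho_-,\rho_+]$, one can compute rational orthogonal token matrices for which the original model outputs zero on every word and, under unrestricted input,*

$$
\mathcal R_\infty=\xi.
$$

*Only one token matrix depends on the enumeration. Consequently:*

1. *It is undecidable whether the risk is $\rho_-$ or $\rho_+$, given that it is one of them.*
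2. *A real number is the all-time risk of a one-unit deletion from some rational orthogonal recurrence, under unrestricted input, if and only if it is nonnegative and left-c.e.*

**Why it works.** The deleted unit lies on a ring of units, and the original model stays in a subspace of that ring. Almost all of the circuit's energy moves into a control vector that records the current protocol vertex. A small remainder runs the computation. Shifting the ring erases data, while the control counts the shifts.

A token that disagrees with the control sends a fixed amount of energy through the deleted unit. The readout is nearly parallel to a control vector, so this loss outweighs anything the computation could add. Illegal words remain allowed, but they cannot improve the supremum.

## 5 What can still be certified?

**Corollary 6 (An error floor for every algorithm).**

1. *For the eight-unit circuit and each rational $\eta\in(0,1/2)$, every sound certification algorithm fails to certify tolerance $1/2$ on some protocol of risk $\eta$.*
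2. *For that circuit, no computable function of the protocol size bounds the finite values of $H_{1/2}$.*
3. *There is one instance of Theorem 5 for which every computable sequence of valid rational upper bounds stays a positive distance above $\mathcal R_\infty$.*

Both constructions have the cascade form studied by Anonymous (2026). Take the circuit state as the retained memory and use the scalar error $e_{t+1}=-CPA_{i_t}z_t$. The memory is bounded and nonexpansive, and the error forgets its own past in one step. Hence the finite-memory hypothesis in Theorem 3 of that paper cannot be weakened to boundedness, whatever summary of the memory is used.

The eight-unit tokens belong to the delta-rule family (Schlag et al., 2021; Grazzi et al., 2025),

$$
A_i=I-\nu_i\,k_ik_i^\top/\|k_i\|^2,\qquad 0\le\nu_i\le2, \tag{5}
$$

with $\nu_i=2$. Within (1) and (5), this endpoint is necessary for undecidability.

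**Proposition 7 (Step sizes below two).** *Suppose the matrices in (1) have the form (5), with rational data and every $\nu_i<2$. For every mask and protocol one can compute a constant $L$ such that $\mathcal R_\infty-\mathcal R_H\le L/H$ for all $H\ge1$.*

The proof combines a summability estimate of the kind proved by Güntürk & Thao (2019) with a shortening argument that keeps words legal.

## 6 Discussion and limitations

An intervention can turn a model with computable worst-case behavior into a circuit whose worst-case behavior is uncomputable. Here the original output is identically zero, and the entire difficulty comes from one deleted unit.

These are worst-case constructions in exact arithmetic. They say nothing about typical trained networks, and a fixed-precision implementation has finitely many states. In Theorem 5 the width is large and $\rho_+-\rho_-$ is about $5\times10^{-7}$. We do not know whether unrestricted input permits a gap like that of Theorem 4. We also do not claim that eight units are minimal.

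## AI use statement

This paper was written by an AI system. The proofs have not been machine-checked.

## A Proofs

### A.1 Erasure, pouring, and instructions

Every token except $S_p$ preserves clean states, and the mask fixes them. From a clean state, $S_p$ empties register $g$. If its old value was $v$, masking gives $(s,p)=(-v/2,v/2)$. Then $N_p$ gives $(-v/2,-v/2)$, which the mask sends to zero. This proves the description of ERASE.

The tokens $F_j,S_j$ preserve $j^2+g^2$. The word $F_jS_j$ rotates the $(j,g)$ plane by an angle with cosine $3/5$. Since $6/5$ is not an algebraic integer, this rotation has infinite order, and its powers are dense among rotations. An ideal pour is a rotation followed by ERASE, so actual pours approximate it.

*Proof of Lemma 1.* Suppose $g=0$ and $j\in\{a,b,h\}$. The words $F_j$, $F_jS_j$ and $F_jS_jF_j$ multiply $j$ by $c$, $\sigma$ and $2c\sigma$, respectively. Follow each by $\mathrm{POUR}_r$. This restores $g=0$ without touching $a,b,h,o$.

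To double $\alpha$, scale $a$ by $2c\sigma$ and scale $b,h$ by $c\sigma$. To halve it, scale $a$ by $c\sigma$ and scale $b,h$ by $2c\sigma=24/25$.

To add $\pm1$, apply $F_h$, then $N_g$ if the sign is negative, then $F_a$ and $\mathrm{POUR}_r$. Finally scale $b$ by $c$. The result is

$$
(a,b,h)\longmapsto(ca\pm\sigma^2h,\ cb,\ ch)=c\,(a\pm\tau h,\ b,\ h).
$$

To test $\alpha$, apply $S_a\,\mathrm{ERASE}$. This removes exactly $a^2=\tau^2\alpha^2h^2$.

The instructions on $\beta$ are symmetric. Apart from ERASE, every token used preserves $E+g^2$. An ideal pour erases a zero value. The energy claims follow. □

### A.2 The checked program

*Proof of Lemma 2.* Pushing a digit $d$ is the map $v\mapsto(v+d)/4$, and popping it is $v\mapsto4v-d$. Both are sequences of instructions.

Start from $\langle w\rangle$ and pop the digits of a guessed string $w'$ over $\{1,3\}$. The result is zero if $w'=w$. We claim that otherwise it has magnitude at least $1/4$.

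All codes lie in $[0,1)$, and codes of nonempty strings are at least $1/4$. This settles the case where $w'$ is a proper prefix of $w$. In every other case there is a first incorrect pop. Popping from the empty string, or popping $3$ in place of $1$, gives a value at most $-1$. Popping $1$ in place of $3$ gives a value at least $2$. Further pops preserve both $(-\infty,-1]$ and $[2,\infty)$, which proves the claim.

A *sweep* starts with a string code in one variable and zero in the other. It follows an accepting path of a finite transducer, popping the digits read from the first variable and pushing the digits written onto the second. It then multiplies the first variable by $4M$ and tests it. The test passes exactly when the transducer read the stored string. Otherwise the tested value has magnitude at least $M$. In both cases the second variable holds the code of the reversed output.

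Fix a universal nondeterministic one-tape Turing machine, and let an output $b_1\cdots b_n$ name the binary fraction $0.b_n\cdots b_1$. From an index of $Y$, compute an initial configuration whose halting computations name exactly the elements of $Y$. Code configurations by fixed-length blocks over $\{1,3\}$, and let $w$ code the initial one. The machine's one-step relation is computed by a fixed finite transducer.

The program $\Pi$ repeats two sweeps any number of times. The first applies the one-step transducer from $\alpha$ to $\beta$. The second copies $\beta$ to $\alpha$, undoing the reversal.

A final sweep reads a halting configuration from $\alpha$. For each output bit $b_i$ it applies $\beta\mapsto(\beta+b_i)/2$ in place of a push. After its test, the program multiplies $\beta$ by $K$ and exits.

Before the final sweep $\beta=0$, so statement 1 holds for every complete run. The runs whose tests all pass follow exactly the halting computations. Together with the bound on failed tests, this proves statements 2 and 3. □

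### A.3 The transfer rate and the eight-unit circuit

*Proof of Proposition 3.* The function

$$
\varphi(\beta)=\frac{\tau\beta}{\sqrt{1+\tau^2\beta^2}}
$$

increases continuously from zero toward one on $[0,\infty)$. Choose powers of two with $\varphi(K)\ge1-\eta$ and $K/M\le\eta$. Let $Y$ consist of the dyadic $y\in[0,1)$ with $\varphi(Ky)<\rho$. An index of $Y$ is computable from an enumeration of $\rho$, and $\sup\varphi(KY)=\rho$. Take $w$ from Lemma 2.

*Upper bound.* Consider a round that reaches step 4. Let $r_{\rm old}$ be its initial reservoir, and let $r_{\rm new},h,\beta$ be the values after step 3. Lemma 1 gives

$$
r_{\rm old}^2-r_{\rm new}^2\ \ge\ (1+\tau^2\beta^2)h^2+\sum_{\text{tests }k}\tau^2v_k^2h_k^2,\qquad |h_k|\ge|h|, \tag{6}
$$

where $v_k$ and $h_k$ are the values at test $k$. Only step 4 changes $o$. Throughout that step, $o^2$ exceeds its value at the start of the round by at most $b^2=\tau^2\beta^2h^2$.

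If all tests pass, then $\varphi(\beta)<\rho$, and

$$
b^2=\varphi(\beta)^2(1+\tau^2\beta^2)h^2\le\rho^2(r_{\rm old}^2-r_{\rm new}^2).
$$

Otherwise some $|v_k|\ge M$, and

$$
b^2\le(K/M)^2\,\tau^2M^2h^2\le\rho^2(r_{\rm old}^2-r_{\rm new}^2).
$$

Summing over rounds gives $o^2\le\rho^2$ at every prefix.

*Lower bound.* Fix $\beta\in KY$ and a run that outputs $\beta$ and passes all tests. Along this run $h=\lambda r_{\rm old}$ for a fixed $\lambda>0$. Put $\mu=\lambda^2(1+\tau^2\beta^2)$. With ideal pours, (6) is an equality. Hence $0<\mu\le1$ and

$$
r_{\rm new}^2=(1-\mu)r_{\rm old}^2,\qquad
o_{\rm new}^2=o_{\rm old}^2+\varphi(\beta)^2\mu\,r_{\rm old}^2.
$$

After $N$ such rounds, $o=\varphi(\beta)\sqrt{1-(1-\mu)^N}$. For fixed $N$, the final state depends continuously on the finitely many rotations used in the pours. Actual words therefore approach this value. Let $N\to\infty$ and take the supremum over $\beta$. □

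*Proof of Theorem 4.* Necessity was shown in Section 2.

The circuit starts at $(s,p)=(1,-1)$. The token $S_p$, followed by the mask, gives $g=-1$ and $(s,p)=(1/2,-1/2)$. Then $N_p$ and the mask make the state clean. Finally $S_r$ gives $r=-1$ with all other registers zero.

For left-c.e. $\rho\in(0,1)$, choose $\eta$ with $\rho\in[\eta,1-\eta]$. Let the protocol consist of $S_pN_pS_r$ followed by repeated rounds. This is a finite graph. Any empty transition can be labelled $N_p$, which fixes clean states. The model outputs zero, so Proposition 3 gives $\mathcal R_\infty=\rho$. The protocol without edges has risk zero, and the single path $S_pN_pS_o$ has risk one.

Given a Turing machine, consider the sequence that equals $\eta$ until the machine halts and $1-\eta$ afterwards. Applying the construction to this enumeration proves the last statement. □

### A.4 Enforcing the protocol through one unit

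*Proof of Theorem 5.* We first make the graph independent of $w$, then encode it in the state, and finally bound the output on all words.

**A fixed graph.** Take $\eta=1/4$ in Proposition 3. Regard rounds as acting on the *data space* $\mathbb R^6$, with coordinates $(g,r,o,a,b,h)$ and ERASE as one operation. Put $v=\tau\langle w\rangle$. Replace step 2 of Table 2 by the rational reflection that exchanges the unit vectors

$$
e_h\quad\text{and}\quad\frac{v^2e_g+2v\,e_a+2e_h}{2+v^2},
$$

followed by $\mathrm{POUR}_r$. At this point of a round, the replacement loads $(\langle w\rangle,0)$ and has the properties listed in Lemma 1. The proof of Proposition 3 is therefore unchanged.

We obtain a fixed graph $\Gamma$ whose rounds start and end at a vertex $q_0$. Each edge carries ERASE or a rational orthogonal map of the data, possibly the identity. Exactly one label depends on $w$. Fix a left-c.e. $\rho\in[1/4,3/4]$ and its string $w$. Add a new vertex $\mathrm{in}$ and an *entry edge* from $\mathrm{in}$ to $q_0$.

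**The state space.** Let $m=400$. The space is the orthogonal sum of the data space, a ring, and a control space.

The ring has units $u_0,\dots,u_{2m-1}$. The mask deletes $u_0$. Define the rational unit vectors

$$
\pi=m^{-1/2}\sum_{i\text{ even}}u_i,\qquad
\omega=m^{-1/2}\sum_{i\text{ odd}}u_i.
$$

Let $W$ consist of the ring vectors orthogonal to both, and let $W^\perp$ be its complement in the whole space. The projection of $u_0$ onto $W^\perp$ is $\pi/\sqrt m$.

The control space has two flag units and a unit $e_{q,j}$ for each vertex $q$ and each $j\in\mathbb Z/2m$. Let $f_q$ be the first flag if $q=\mathrm{in}$ and the second flag otherwise. Let $\bar f_q$ be the other flag. Define the unit vectors

$$
\chi(q,j)=\tfrac35f_q+\tfrac45e_{q,j},\qquad
n_q=\tfrac1{25}\left(16f_q-12e_{q,0}+15\bar f_q\right).
$$

Then

$$
\langle n_q,\chi(q,0)\rangle=0,\qquad
\langle n_q,\chi(q',j)\rangle\ge\tfrac9{25}\quad\text{for }(q',j)\ne(q,0). \tag{7}
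$$

Indeed, the latter product is $48/125$ for equal flags and $45/125$ for different flags.

Put $\delta=4000/4000001$ and $\gamma=3999999/4000001$. Then $\gamma^2+\delta^2=1$ and $\delta^2<1/(2m^2)$. Choose

$$
x_0=\frac m{m-1}\left(\pi-\sqrt m\,u_0\right)\in W,\qquad
C=\left(\gamma\chi(q_0,0)+\delta e_o\right)^\top.
$$

Direct calculation gives

$$
z_0=\frac m{m-1}P\pi=\pi+\frac{x_0}m,\qquad \|z_0\|^2=1+\frac1{m-1}. \tag{8}
$$

**The tokens.** The *shift* $D$ maps $u_i$ to $u_{i-1}$ and $e_{q,j}$ to $e_{q,j+1}$, with indices modulo $2m$. It fixes the flags and the data. It exchanges $\pi$ and $\omega$, so it preserves $W$.

Each edge $q\to q'$ has an *edge token* $U$ that fixes $W$ pointwise and satisfies

$$
U\pi=\chi(\mathrm{in},1),\qquad U\left(\tfrac{24}{25}\omega+\tfrac7{25}n_q\right)=\pi. \tag{9}
$$

We impose the following further conditions.

- For the entry edge, $U\chi(\mathrm{in},0)=\gamma\chi(q_0,1)+\delta e_r$.
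- For every other edge, $U\chi(q,0)=\chi(q',1)$.
- If the edge carries an orthogonal map, $U$ acts on the data by that map.
- If the edge carries ERASE, $Ue_g=\omega$ and $U$ fixes the other five data vectors.

In each case the prescribed sources form a rational orthonormal list in $W^\perp$, and so do the targets. Such a $U$ can be computed as a product of rational reflections. Successively reflect the current image of each source onto its target, unless they already agree. Each reflection fixes $W$ and the earlier targets. Only one token depends on $w$.

All tokens preserve $W$, and $C$ vanishes on $W$. The model therefore outputs zero on every word.

**Losses.** The *loss* of a step is the decrease in $\|z\|^2$, which is the square of the deleted activation. A shift loses $\langle z,u_1\rangle^2$. For an edge token with source $q$, we have $\langle z,u_0\rangle=0$ and $Uz-z\in W^\perp$. By (9), its loss is

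$$
\frac1m\left(\tfrac{24}{25}\langle z,\omega\rangle+\tfrac7{25}\langle z,n_q\rangle-\langle z,\pi\rangle\right)^2. \tag{10}
$$

Call a state *spent* if $\|z\|^2\le1-m^{-2}$. Norms never increase and $\|C\|=1$. From a spent state onward, every output therefore has magnitude at most $1-1/(2m^2)\le\gamma^2$.

**Case 1: words that respect the control.** By (8) and (9), any edge token used first produces the state $\chi(\mathrm{in},1)+z_0/m$. Its ring part has squared norm $1/(m(m-1))$.

Call a word *orderly* if it begins with an edge token and each later edge token $q\to q'$ is used when the control vector is a positive multiple of $\chi(q,0)$. After each edge token the counter $j$ equals $1$. At least $2m-1$ shifts therefore separate consecutive edge tokens. These shifts move every ring entry through $u_0$, so the ring is empty when the next edge token arrives.

The second edge token must be the entry token. By induction, every subsequent state is

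$$
\gamma\chi(q,j)+\delta\,d+(\text{a ring vector of norm at most }\delta),
$$

where $d$ is the data state along a path of $\Gamma$ started from $e_r$. These states have norm at most one. Every path of $\Gamma$ arises from an orderly word.

The output is zero before the entry step. Afterwards its magnitude is at most $\gamma^2+\delta^2|d_o|\le\gamma^2+\delta^2\rho$. At control $(q_0,0)$ it equals $\gamma^2+\delta^2d_o$. By Proposition 3, the supremum over orderly words is exactly $\gamma^2+\delta^2\rho$.

**Case 2: a first wrong edge token.** Suppose an orderly word is followed by an edge token that violates the control. Just before that token, $\|z\|^2\le1+2/m^2$. The control amplitude is at least $\gamma$, and the ring norm is at most $1/(m-1)$. By (7), the expression in parentheses in (10) is at least

$$
\tfrac7{25}\cdot\tfrac9{25}\,\gamma-\tfrac2{m-1}>0.09.
$$

The loss exceeds $0.0081/m=3.24/m^2$, so the new state is spent.

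**Case 3: words that begin with a shift.** By (8), a state is spent once the total loss reaches $1/(m-1)+m^{-2}$, which is less than $1.01/m$.

The first shift loses nothing. It leaves the value $\sqrt m/(m-1)$ at positions $1,3,\dots,2m-3$ and zero elsewhere. The $W^\perp$ component of this state is $\omega$. A second shift loses $m/(m-1)^2=1/(m-1)+1/(m-1)^2$, which makes the state spent.

Suppose instead that the second token is an edge token. It loses $(24/25)^2/m>0.92/m$. By (9), the new $W^\perp$ component is

$$
\theta\pi+\zeta,\qquad \theta=\tfrac{24}{25}\left(1-\tfrac1m\right)=0.9576,\qquad \zeta\perp\pi,\qquad\|\zeta\|=0.28.
$$

The entry at $u_2$ is now $0.96/\sqrt m$. It suffices to show that the next two tokens lose at least another $0.3/m$.

If the third token is an edge token, (10) gives a loss of at least $(\theta-0.28)^2/m>0.3/m$.

If the third token is a shift, we may assume that its loss is below $1/m$. The mask then changes the $W^\perp$ component by a multiple of $\pi$ of norm below $1/m$. That component becomes $\theta\omega+\zeta'$, with $\zeta'\perp\omega$ and $\|\zeta'\|\le0.29$. If the fourth token is a shift, it deletes the former entry at $u_2$ and loses $0.96^2/m$. If it is an edge token, it loses at least

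$$
\frac1m\left(0.96\,\theta-0.29\sqrt{1+0.28^2}\right)^2>\frac{0.3}m.
$$

The state is thus spent within four tokens. Earlier outputs have magnitude at most $0.29<\gamma^2$, because $C$ vanishes on the ring.

**Conclusion.** The empty word has output zero, and the three cases cover all other words. Hence

$$
\mathcal R_\infty=\gamma^2+\delta^2\rho.
$$

Set $\rho_-=\gamma^2+\delta^2/4$ and $\rho_+=\gamma^2+3\delta^2/4$. Given $\xi$, use $\rho=(\xi-\gamma^2)/\delta^2$.

Statement 1 follows by enumerating $\rho_-$ until a given machine halts and $\rho_+$ afterwards. For statement 2, every positive left-c.e. number is a positive rational multiple of a left-c.e. number in $[\rho_-,\rho_+]$, so we rescale $C$. The zero readout gives risk zero. Necessity was shown in Section 2. □

### A.5 Consequences for certificates

*Proof of Corollary 6.* If a sound algorithm certified tolerance $1/2$ on every protocol of risk $\eta$, Theorem 4 would make nonhalting computably enumerable. This proves statement 1.

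If $N$ were a computable bound on finite $H_{1/2}$, evaluating $\mathcal R_{N+1}$ would decide whether $\mathcal R_\infty\le1/2$. This contradicts Theorem 4 and proves statement 2.

For statement 3, choose a noncomputable left-c.e. $\xi$ in Theorem 5. Computable upper bounds with infimum $\xi$, together with the lower bounds $\mathcal R_H$, would compute $\xi$. □

### A.6 Step sizes below two

*Proof of Proposition 7.* On the joint state $v=(x,z)$, a token applies $A_i\oplus A_i$ and then $I\oplus P$. Each of these finitely many maps $T$ is symmetric and satisfies

$$
\|Tv\|^2\le\|v\|^2-\kappa\|Tv-v\|^2, \tag{11}
$$

where $\kappa>0$ is the minimum of $1$ and the numbers $(2-\nu_i)/\nu_i$ with $\nu_i>0$.

Write $\Delta_t$ for the successive displacements along a sequence of these maps. We compute constants $B_\ell$ such that

$$
\sum_t\|\Delta_t\|^{1/2}\le B_\ell\|v_0\|^{1/2} \tag{12}
$$

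whenever at most $\ell$ distinct maps occur. Start with $B_0=0$.

Fix a set of $\ell$ maps. Projecting onto the orthogonal complement of their common fixed space changes no displacement. On this complement, compute $\theta\in(0,1]$ such that $\max_T\|Tv-v\|\ge\theta\|v\|$. Cut the sequence into minimal blocks containing all $\ell$ maps, followed by a remainder. By induction, a block or remainder starting at $v$ contributes at most $B'\|v\|^{1/2}$ to the sum, where $B'=B_{\ell-1}+2$.

If $T$ is applied to $v_t$ within a block starting at $v$, then $\|Tv-v\|\le2\|v-v_t\|+\|\Delta_t\|$. The block therefore has total displacement at least $\theta\|v\|/2$. Since

$$
\sum_t\|\Delta_t\|\le\max_t\|\Delta_t\|^{1/2}\,B'\|v\|^{1/2},
$$

some displacement in the block is at least $\theta^2\|v\|/(4B'^2)$. By (11), each block multiplies the norm by at most a computable $\lambda<1$. Summing the geometric series gives (12) with constant $B'/(1-\sqrt\lambda)$. Take $B_\ell$ at least this large for all sets of $\ell$ maps.

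We now have a computable rational $B>0$ bounding the left side of (12) on every word. Given a legal word and an integer $N\ge1$, call a token *large* if either of its displacements exceeds $(B/N)^2$. There are at most $N$ large tokens. The other tokens have total displacement at most $B^2/N$.

Remove protocol cycles from each stretch containing no large token. If the protocol has $V$ vertices, the remaining word is legal and has length at most $V(N+1)$. All maps are nonexpansive, so omitting steps changes the final state by at most their total original displacement. Therefore

$$
\mathcal R_\infty-\mathcal R_{V(N+1)}\le\sqrt2\,\|C\|B^2/N.
$$

Together with $\mathcal R_\infty\le2\|C\|\|x_0\|$ for the horizons below $2V$, this gives a computable $L$. □

## B Related work and borrowed ideas

**Amplification.** Repeating a trial whose informative outcomes are exponentially rare goes back to Freivalds (1981). It underlies the gap theorem of Condon & Lipton (1989) and the quantum automata of Ambainis & Watrous (2002). Those models can restart through stochastic transitions or measurement-dependent control. Our rounds use the same principle, with input-selected rotations returning the unused energy. The stack code is from Siegelmann & Sontag (1995), whose networks read it with a nonlinearity. Here the input guesses the digits and pays for errors.

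**Fixed systems.** Rote (2024) proves undecidability of an exact threshold problem for a fixed seven-state probabilistic automaton with a variable initial distribution. Theorem 4 fixes the initial state as well, varies the protocol, and obtains a constant gap. Theorem 5 obtains a gap with one variable orthogonal matrix and no protocol.

**Recurrent verification.** The persistent semantics, protocols, and validity horizon are those of Anonymous (2026), who also proves NP-completeness of a finite-horizon problem. Xie & Alanwar (2026) study when interval propagation remains useful over unbounded contexts. Corollary 6 applies to every sound algorithm, regardless of its abstract domain.

**Relaxed projections.** Güntürk & Thao (2019) establish summability of powers of displacements for products of relaxed projections. We claim no novelty for (12), and include its proof to make the computability of the constants explicit.
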